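\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Sim}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title{Characterizing Consistent Clustering from Minimum Cut Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the partitioning functions that satisfy Kleinberg's Consistency axiom and see their input only through its weighted Gomory-Hu tree. No other axiom is assumed, and the number of clusters is not fixed. Unless such a function is constant or returns only trivial partitionings, it returns at most two clusters, and it minimizes the cut value plus a penalty that is proper in the sense of network design. Every proper penalty arises. For two clusters this gives the characterization of Max-Sum by Bosagh Zadeh and Carlsson under much weaker hypotheses. For three or more clusters it shows that only constant functions remain, which corrects their theorem. The classification extends to symmetric submodular objectives and gives a uniqueness theorem for Minimum Description Length clustering, a case they left open.
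\end{abstract}

\section{Introduction}

Many clustering algorithms first summarize the data by a weighted tree and then work with the tree alone. For cut objectives, including the symmetric submodular objectives of Q-Clustering \citep{qclustering}, the usual summary is the Minimum Cut Tree of \citet{gomoryhu}. We ask which algorithms of this kind are Consistent in the sense of \citet{kleinberg}, meaning that they keep their answer when the evidence for it is strengthened.

\citet{bzc} characterize the Max-Sum algorithm by Consistency, $k$-Richness and a property called MCT-Consistency. This property says that the output is determined by the partitioning obtained when the $k-1$ lightest edges of the Minimum Cut Tree are deleted. It therefore specifies both the tree and the way the tree is read. We keep only the first requirement, which we call MCT-Coherence: the output is \emph{some} function of the weighted tree. The function may do arbitrary arithmetic on the weights, may treat different points differently, and may return clusters that are not connected in the tree.

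Our main result, Theorem \ref{main}, describes the Consistent, MCT-Coherent functions. Set aside the constant functions and those that only ever return one cluster or all singletons. Every other one minimizes
\[
 (\text{total similarity between the clusters of }\Gamma)+\beta(\Gamma)
\]
over the partitionings $\Gamma$ with at most two clusters. Here $\beta$ is a fixed penalty, possibly infinite, whose values on cuts satisfy $\beta(A\cup B)\ge\min\{\beta(A),\beta(B)\}$ for disjoint $A$ and $B$. Conversely, each such penalty defines a Consistent, MCT-Coherent function.

For two clusters we obtain two strengthenings of the theorem of Bosagh Zadeh and Carlsson (Theorem \ref{unique}). Up to ties, Max-Sum is the only MCT-Coherent function satisfying their three axioms. It is also the only non-constant Consistent function of the pairwise maximum flow values, and here neither richness nor scale invariance is needed.

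For $3\le k\le n-1$ clusters on $n$ points the conclusion is an impossibility: a Consistent function of the tree must be constant. The earlier theorem is stated for all $k$, but in this range no function satisfies its hypotheses.

Finally, Bosagh Zadeh and Carlsson ask how Consistency should be defined for other submodular objectives, and whether those objectives can then be characterized. Theorem \ref{sub} answers both questions, in particular for Minimum Description Length (MDL).

\subsection{Previous Work}

The axioms are those of \citet{kleinberg}, with richness restricted to $k$ clusters as in \citet{zbd}. The latter paper characterizes Single-Linkage by Consistency, $k$-Richness, dependence on the weighted spanning tree, and dependence on the order of the distances alone. Our two coherence properties are modeled on its MST-Coherence and path-distance coherence. The closest result to ours, and the only earlier axiomatic characterization by Minimum Cut Trees that we know of, is that of \citet{bzc}. Other axiomatic work treats linkage-based methods \citep{abl}, hierarchical methods \citep{cm,kuroda} and graph clustering \citep{vlm,ww}.

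Proper functions come from network design \citep{gw}. \citet{ggw} showed that the cut constraints of a proper function can be checked on a Gomory-Hu tree, extending the odd cut theorem of \citet{pr}. That fact is Lemma \ref{properlem} below, and it gives the easy direction of our classification. The new direction is that Consistency permits nothing else. Its last step uses a theorem of \citet{saksyu} from mechanism design, and its conclusion resembles the characterization of affine maximizers by \citet{roberts}.

\subsection{Formal Preliminaries}

Let $S=\{1,\dots,n\}$ with $n\ge3$. A \emph{similarity function} $s$ assigns a positive number to each unordered pair of distinct points. These functions form an open orthant $\Sim$. A \emph{partitioning function} $F$ maps each $s\in\Sim$ to a partitioning of $S$ into non-empty clusters. If there are always $k$ clusters, $F$ is a \emph{$k$-partitioning function}. The \emph{trivial} partitionings are $\top=\{S\}$ and the partitioning $\bot$ into singletons. We call $F$ \emph{degenerate} if it is constant or returns only trivial partitionings.

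A pair is \emph{inner} for a partitioning $\Gamma$ if it lies in one cluster, and \emph{outer} otherwise. For any real vector $d$ indexed by pairs, $c_d(\Gamma)$ is the sum of $d$ over the outer pairs. A \emph{cut} is a partitioning with two clusters. We often name a cut by one of its clusters, as in $c_s(A)$. We call $s$ \emph{generic} if different cuts have different values under $c_s$. The generic functions form an open dense subset of $\Sim$.

\subsubsection{Minimum Cut Tree}

Let $T$ be a tree with vertex set $S$. Deleting an edge $e$ leaves two \emph{sides}, which form the \emph{fundamental cut} $\Gamma_e$. We say that $T$ is a \emph{Minimum Cut Tree} (MCT) of $s$ if
\begin{equation}\label{gh}
c_s(\Gamma)\ge c_s(\Gamma_e)\quad\text{for every cut $\Gamma$ and every edge $e$ of $T$ that is outer for $\Gamma$.}
\end{equation}
The \emph{weight} of $e$ is then $c_s(\Gamma_e)$. Every $s$ has an MCT \citep{gomoryhu}. Let $\lambda_s(u,v)$ be the least value of a cut separating $u$ from $v$, which is also the maximum flow between them. By \eqref{gh}, it is the least weight on the tree path from $u$ to $v$.

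Let $\Sim_T$ be the set of $s\in\Sim$ for which \eqref{gh} is strict whenever $\Gamma\ne\Gamma_e$. It is an open cone, and every generic $s$ lies in some $\Sim_T$. For $s\in\Sim_T$, the tree $T$ is the only MCT. Indeed, every cheapest cut between two points is fundamental in $T$, and a tree is determined by its $n-1$ fundamental cuts, because two points are adjacent exactly when only one of these cuts separates them.

Define the linear map $\pi_T(d)=(c_d(\Gamma_e))_{e\in T}$, and let $\W_T$ be the set of positive weight vectors on the edges of $T$. We write $\one_e$ for a unit vector. The map $\pi_T$ sends $\one_{uv}$ to the indicator vector of the tree path from $u$ to $v$. It is thus the identity on vectors supported on $T$, so it is onto and open. Moreover,
\[
\pi_T(\Sim_T)=\W_T.
\]
To see this, extend $w\in\W_T$ by zero outside $T$. The resulting vector satisfies the strict inequalities and has image $w$. Now put a small $\varepsilon>0$ on the pairs outside $T$, and adjust the entries on $T$ to restore the image.

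\subsubsection{Submodular Functions}\label{subdef}

A \emph{Q-objective} is a function $\varphi:2^S\to\mathbb R$ satisfying
\[
\varphi(A)=\varphi(S\setminus A),\qquad \varphi(A)+\varphi(B)\ge\varphi(A\cap B)+\varphi(A\cup B),
\]
which vanishes on $\emptyset$ and $S$ and is positive elsewhere. We regard it as a function on cuts, and put $\varphi(\top)=0$. Each $c_s$ is a Q-objective, and it determines $s$. Every Q-objective has an MCT, defined by \eqref{gh} with $\varphi$ in place of $c_s$ \citep{gr,schrijver}.

In MDL clustering the points are finite-valued random variables $Z_1,\dots,Z_n$, which we assume cannot be divided into two independent groups. Encoding the two clusters of a cut separately costs $H(Z_S)+\varphi(A)$ bits, where $\varphi(A)=I(Z_A;Z_{S\setminus A})$ is a Q-objective \citep{qclustering}. Every $c_s$ arises in this way: take an independent variable of entropy $s(u,v)$ for each pair $uv$, and let $Z_u$ list the variables of the pairs containing $u$. This is the pairwise independent network of information theory \citep[see][]{chan}.

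\subsubsection{Max-Sum}

For two clusters, maximizing the total inner similarity is the same as minimizing $c_s$. We say that a $2$-partitioning function \emph{is Max-Sum} if it returns a cut of least value on every input. When we need one particular such function, we break ties by a fixed order on cuts.

\subsubsection{Proper Cuts}

A \emph{penalty} $\beta$ assigns a value in $\mathbb R\cup\{+\infty\}$ to each cut and to $\top$, with at least one value finite. It is \emph{proper} if
\[
\beta(A\cup B)\ge\min\{\beta(A),\beta(B)\}\quad\text{for all disjoint non-empty $A,B$ with $A\cup B\ne S$.}
\]
There is no condition on $\beta(\top)$. A \emph{Proper Cut function} is a partitioning function that, for one fixed proper $\beta$, always returns a minimizer of $c_s(\Gamma)+\beta(\Gamma)$ among the cuts and $\top$.

A non-empty family of cuts is \emph{proper} if the penalty that is $0$ on the family and $+\infty$ elsewhere is proper. Examples are the family of all cuts, the cuts separating two given points, and the cuts dividing a given set of even size into two odd parts. We include a proof of the following known fact because our penalties may be infinite.

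\begin{lemma}[\citealp{ggw}]\label{properlem}
Let $\beta$ be proper, $T$ a tree on $S$, and $\Gamma$ a cut. Then some edge $e$ of $T$ is outer for $\Gamma$ and has $\beta(\Gamma_e)\le\beta(\Gamma)$.
\end{lemma}
\begin{proof}
Let $\mathcal Z$ consist of $\emptyset$, $S$ and all sets with penalty greater than $\beta(\Gamma)$. It is closed under complements and disjoint unions. If the lemma fails, $\mathcal Z$ contains both sides of every outer edge of $T$. Let $A$ be a cluster of $\Gamma$. The complement of each component of $T[A]$ is a disjoint union of such sides. Hence each component lies in $\mathcal Z$, and so does $A$, which is absurd.
\end{proof}

\section{Uniqueness Results}

\subsection{Axioms}

A \emph{$\Gamma$-move} is a vector that is non-negative on the inner pairs of $\Gamma$ and non-positive on its outer pairs. The first axiom is the only one used in our main theorem.
\begin{center}
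\textsc{Consistency.} \textit{If $s,s'\in\Sim$ and $s'-s$ is an $F(s)$-move, then $F(s')=F(s)$.}
\end{center}
The other two will serve to single out Max-Sum.
\begin{center}
\textsc{Scale-Invariance.} \textit{$F(\alpha s)=F(s)$ for all $s\in\Sim$ and $\alpha>0$.}

\medskip
\textsc{$k$-Richness.} \textit{The values of $F$ are exactly the partitionings with $k$ clusters.}
\end{center}

\begin{definition}
A \emph{$k$-clustering function} is a partitioning function satisfying these three axioms.
\end{definition}

The axioms extend to a function $F$ whose domain is a set $\mathcal D$ of Q-objectives. Richness is unchanged, and Scale-Invariance is required whenever $\varphi$ and $\alpha\varphi$ both lie in $\mathcal D$. For Consistency we use the following form, which needs no notion of similarity between two points.
\begin{center}
\textsc{Consistency for Q-objectives.} \textit{If $\varphi,\varphi'\in\mathcal D$ and $\varphi'-\varphi=c_d$ for an $F(\varphi)$-move $d$, then $F(\varphi')=F(\varphi)$.}
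\end{center}
On the functions $c_s$ this is ordinary Consistency. For MDL, appending one new independent variable of entropy $h$ to both $Z_u$ and $Z_v$ adds $c_{h\one_{uv}}$ to $\varphi$. So the axiom asks that the answer survive when such shared information is added within a cluster or removed between clusters.

\subsection{Properties}

We consider three ways of saying that $F$ relies on the Minimum Cut Tree. The first, for $k$-partitioning functions, is that of \citet{bzc}, who fix a rule for choosing the tree when it is not unique.
\begin{center}
\textsc{MCT-Consistency.} \textit{$F(s)=F(s')$ whenever deleting the $k-1$ lightest edges from the MCTs of $s$ and $s'$ gives the same partitioning.}

\medskip
\textsc{Flow-Coherence.} \textit{$F(s)=F(s')$ whenever $s,s'$ are generic and $\lambda_s=\lambda_{s'}$.}

\medskip
\textsc{MCT-Coherence.} \textit{$F(s)=F(s')$ whenever $s,s'$ are generic and have the same MCT with the same weights.}
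\end{center}
Each property implies the next. The weights in the tree of a generic $s$ are distinct, so two points stay together after the deletion exactly when their flow exceeds the $k-1$ smallest values taken by $\lambda_s$. In turn, the weighted tree determines $\lambda_s$. The coherence properties constrain only generic inputs, but our conclusions will hold for all inputs.

\begin{theorem}\label{exist}
For every proper penalty, the Proper Cut function that breaks ties by a fixed order is Consistent and MCT-Coherent.
\end{theorem}
\begin{proof}
If $d$ is a $\Gamma$-move, then $c_d(\Gamma)\le c_d(\Delta)$ for every $\Delta$. So adding $d$ keeps a minimizer $\Gamma$ minimal and creates no new minimizers. This proves Consistency. For $s\in\Sim_T$, Lemma \ref{properlem} and the strict form of \eqref{gh} show that every minimizer is $\top$ or a fundamental cut of $T$. The set of minimizers is therefore determined by $T$ and its weights.
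\end{proof}

Deleting more than one edge behaves differently. Take $n=4$ and
\[
s(1,4)=40,\quad s(2,4)=50,\quad s(3,4)=30,\quad s(1,3)=20,\quad s(1,2)=s(2,3)=1.
\]
The MCT is the star with center $4$, with weights $61,52,51$ at the leaves $1,2,3$. Deleting its two lightest edges gives $\{\{1,4\},\{2\},\{3\}\}$. Now lower the outer similarity $s(1,3)$ to $1$. The same star has weights $42,52,32$, and the output becomes $\{\{2,4\},\{1\},\{3\}\}$. Thus this algorithm is not Consistent. We will see that no other way of reading the tree repairs it.

\subsection{Uniqueness Theorems}

We first check that none of the hypotheses in our characterization of Max-Sum by MCT-Coherence can be dropped.

\begin{theorem}\label{necessary}
Let $n\ge4$. Any three of Consistency, Scale-Invariance, $2$-Richness and MCT-Coherence are satisfied by a $2$-partitioning function that is not Max-Sum.
\end{theorem}
\begin{proof}
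\textit{Without Consistency.} As in \citet{bzc}, apply a fixed non-identity permutation of the cuts to the output of Max-Sum.

\textit{Without Scale-Invariance.} Give one cut penalty $1$, the other cuts penalty $0$, and $\top$ penalty $+\infty$. This penalty is proper, so Theorem \ref{exist} applies. Any given cut is returned once its inner similarities are large enough. The penalized cut is not returned when all similarities are tiny, even if it is the only cheapest cut.

\textit{Without $2$-Richness.} Return a cheapest cut separating the points $1$ and $2$, and apply Theorem \ref{exist}.

\textit{Without MCT-Coherence.} Single-Linkage satisfies the three axioms \citep{zbd}. Let $s(1,3)=s(1,4)=2$ and $s(2,3)=3$. Make the pairs within $\{3,\dots,n\}$ very large and all remaining pairs tiny. Single-Linkage isolates $1$, whereas Max-Sum isolates $2$.
\end{proof}

\begin{table}[ht]
\centering\small
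\begin{tabular}{|l|c|c|c||c|c|}
\hline
 & Consistent & Scale-Inv. & $2$-Rich & MCT-Coh. & Flow-Coh.\\ \hline
Max-Sum & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\ \hline\hline
Permuted Max-Sum & $\times$ & \checkmark & \checkmark & \checkmark & \checkmark\\ \hline
One penalized cut & \checkmark & $\times$ & \checkmark & \checkmark & $\times$\\ \hline
Minimum $1$-$2$ cut & \checkmark & \checkmark & $\times$ & \checkmark & $\times$\\ \hline
Single-Linkage & \checkmark & \checkmark & \checkmark & $\times$ & $\times$\\ \hline
Constant cut & \checkmark & \checkmark & $\times$ & \checkmark & \checkmark\\ \hline
\end{tabular}
\caption{Some $2$-partitioning functions for $n\ge4$. The crosses that are not immediate follow from Theorem \ref{unique}.}
\label{cat}
\end{table}

We now turn to the classification. Throughout Lemmas \ref{regions}--\ref{monotone}, $F$ is Consistent and MCT-Coherent. The plan is to divide the weight vectors of each tree into regions according to the output of $F$, and to study the places where two regions meet.

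Let $R_\Gamma$ be the closure of $F^{-1}(\Gamma)$ in $\Sim$. By Consistency and passage to the limit, $R_\Gamma$ is closed under $\Gamma$-moves that stay in $\Sim$. Let $G_\Gamma$ be the set of generic points in the interior of $F^{-1}(\Gamma)$. It is open, and it is dense in $R_\Gamma$ because the cone of $\Gamma$-moves has non-empty interior. For a tree $T$, define
\[
C_\Gamma(T)=\text{the closure in $\W_T$ of the open set }\pi_T(G_\Gamma\cap\Sim_T).
\]
We say that $\Gamma$ \emph{occurs on} $T$ if this set is non-empty. The values of $F$ are exactly the partitionings that occur on some tree.

Let $K_\Gamma(T)$ be the image under $\pi_T$ of the cone of $\Gamma$-moves. It is generated by the path indicators of the inner pairs and the negated path indicators of the outer pairs. In particular it contains $\one_e$ for each inner edge of $T$ and $-\one_e$ for each outer edge, so it has non-empty interior. We omit $T$ when it is clear.

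\begin{lemma}\label{regions}
For every tree $T$:
\begin{enumerate}
\item[(a)] If $s\in\Sim_T$, then $s\in R_\Gamma$ if and only if $\pi_T(s)\in C_\Gamma$. Hence the sets $C_\Gamma$ cover $\W_T$.
\item[(b)] If $w\in C_\Gamma$, $\xi\in K_\Gamma$ and $w+\xi\in\W_T$, then $w+\xi\in C_\Gamma$. If moreover $\xi\in\Int K_\Gamma$, then $w+\xi\in\Int C_\Gamma$.
\item[(c)] If $\Delta\ne\Gamma$, then $C_\Delta$ is disjoint from $\Int C_\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $O_\Gamma=\pi_T(G_\Gamma\cap\Sim_T)$.

(a) The forward implication holds because $G_\Gamma$ is dense in $R_\Gamma$. Conversely, let $\pi_T(s)\in C_\Gamma$ and let $N\subseteq\Sim_T$ be an open neighborhood of $s$. Since $\pi_T$ is open, the open set $N\cap\pi_T^{-1}(O_\Gamma)$ is non-empty. It contains a generic point, at which $F=\Gamma$ by MCT-Coherence. Thus $s\in R_\Gamma$.

(b) Write $\xi=\pi_T(d)$ for a $\Gamma$-move $d$, and take the largest $t\in[0,1]$ with $w+t\xi\in C_\Gamma$. Choose $s\in\Sim_T$ with image $w+t\xi$. By (a), $s\in R_\Gamma$, so $s+\tau d\in R_\Gamma\cap\Sim_T$ for small $\tau>0$. Applying (a) again gives $t=1$. The second assertion follows from the first.

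(c) Otherwise $O_\Delta$ meets $\Int C_\Gamma$. Being open, it then meets $O_\Gamma$, contrary to MCT-Coherence.
\end{proof}

In particular, $C_\top$ is closed under increasing weights.

Next we compare different trees. Let $g=xu$ and $f=uv$ be distinct edges of $T$. \emph{Sliding $g$ along $f$} replaces $xu$ by $xv$. The new edge keeps the name $g$, so that weight vectors of the two trees can be identified. The slide \emph{leaves} the side of $f$ that contains $u$, and it is \emph{blocked} for $\Gamma$ if that side is a cluster of $\Gamma$. A slide is therefore unblocked if $f$ is inner, or if the side it leaves contains an outer pair.

\begin{lemma}\label{slide}
Let $T'$ be obtained from $T$ by sliding $g$ along $f$, and suppose the slide is not blocked for $\Gamma$. If $w\in C_\Gamma(T)$ and $w_g\le w_f$, then $w\in C_\Gamma(T')$.
\end{lemma}
\begin{proof}
Let $X,U,V$ be the components of $T-g-f$ containing $x,u,v$. Since $X\cup U$ is not a cluster, either $X\times U$ contains an outer pair, or both $X\times V$ and $U\times V$ contain inner pairs. Lowering a pair in $X\times U$, or raising one in $U\times V$, increases $w_f-w_g$. By Lemma \ref{regions}(b) and the closedness of $C_\Gamma(T')$, we may therefore assume $w_g<w_f$.

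The graph $H=T\cup T'$ has $n$ edges, and its only cycle is the triangle $xuv$. The fundamental cut of $f$ is $V$ in $T$ and $U$ in $T'$. The other fundamental cuts are the same in both trees, so there are $n$ such cuts in all. The linear map from vectors supported on $H$ to their values on these $n$ cuts is invertible: each bridge of $H$ is read off from its own cut, and the cuts $X,U,V$ give the three pairwise sums of the triangle's entries.

Define $s_0$ to be zero outside $H$, equal to $w$ on the bridges, and
\[
s_0(x,u)=s_0(x,v)=w_g/2,\qquad s_0(u,v)=w_f-w_g/2.
\]
The cuts $X,U,V$ have values $w_g,w_f,w_f$. Any other cut that divides the triangle pays one of these amounts and also pays for a bridge. Thus $U$ and $V$ are the only cheapest cuts separating $u$ and $v$. Also, in either tree, $\Gamma_e$ is the only cheapest cut separating the ends of an edge $e\ne f$. Put a small positive number on the pairs outside $H$, and adjust on $H$ to restore the $n$ cut values. This gives $s_1\in\Sim$ with the same properties and with $\pi_T(s_1)=\pi_{T'}(s_1)=w$. For $s$ near $s_1$,
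\[
c_s(V)<c_s(U)\ \Longrightarrow\ s\in\Sim_T,\qquad c_s(U)<c_s(V)\ \Longrightarrow\ s\in\Sim_{T'}.
\]

By invertibility we can raise the value of $U$ slightly while fixing the other $n-1$ values. So $s_1$ is a limit of points of $\Sim_T$ with image $w$, and Lemma \ref{regions}(a) gives $s_1\in R_\Gamma$. Now slightly lower an outer pair in $X\times U$, or slightly raise an inner pair in $X\times V$. The resulting points lie in $R_\Gamma\cap\Sim_{T'}$, and their images under $\pi_{T'}$ tend to $w$. Hence $w\in C_\Gamma(T')$.
\end{proof}

We say that distinct partitionings $\Gamma$ and $\Delta$ \emph{meet at} $(T,w)$ if $w\in C_\Gamma(T)\cap C_\Delta(T)$.

\begin{lemma}\label{wall}
Suppose that $\Gamma$ and $\Delta$ meet at $(T,w)$.
\begin{enumerate}
\item[(a)] If neither is $\top$, then $S$ is the disjoint union of non-empty sets $A,M,B$, depending only on $(\Gamma,\Delta)$, such that $A\cup M$ is a cluster of $\Gamma$ and $M\cup B$ is a cluster of $\Delta$. The set $M$ spans a subtree of $T$, and no edge of $T$ joins $A$ to $B$.
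\item[(b)] In the situation of (a), let $y^{\Gamma\Delta}$ be $1$ on the $M$--$A$ edges, $-1$ on the $M$--$B$ edges, and $0$ on the other edges of $T$. If instead $\Gamma=\Gamma_f$ and $\Delta=\top$, let $y^{\Gamma\Delta}=-\one_f=-y^{\Delta\Gamma}$. In both cases $y=y^{\Gamma\Delta}$ is non-negative on $K_\Gamma$, and for all $w'$ near $w$,
\[
w'\in C_\Gamma\ \Longrightarrow\ y\cdot w'\ge y\cdot w,\qquad
w'\in C_\Delta\ \Longrightarrow\ y\cdot w'\le y\cdot w.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{regions}(b,c), $\Int K_\Gamma$ and $K_\Delta$ are disjoint. So some $y\ne0$ is non-negative on $K_\Gamma$ and non-positive on $K_\Delta$. Take any such $y$, and let $D(u,v)$ be its sum along the tree path from $u$ to $v$. Then
\begin{equation}\label{signs}
\begin{aligned}
D(u,v)>0&\ \Longrightarrow\ uv\text{ is inner for $\Gamma$ and outer for $\Delta$},\\
D(u,v)<0&\ \Longrightarrow\ uv\text{ is outer for $\Gamma$ and inner for $\Delta$}.
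\end{aligned}
\end{equation}
If $\Gamma=\Gamma_f$ and $\Delta=\top$, then \eqref{signs} applied to the tree edges makes $y$ a positive multiple of $-\one_f$.

Suppose that neither partitioning is $\top$. Contract the edges on which $y$ vanishes, and call the resulting sets of points \emph{nodes}. If $y\ge0$, all pairs from different nodes are inner for $\Gamma$, which forces $\Gamma=\top$. Likewise $y\le0$ forces $\Delta=\top$. So both signs appear, and some node $M$ is incident with edges of both signs.

Take $m\in M$, a point $a$ in a node joined to $M$ by a positive edge, and a point $b$ in a node joined to $M$ by a negative edge. Applying \eqref{signs} to $am$ and $mb$ shows that $ab$ is outer for both partitionings. Hence $D(a,b)=0$, so all edges at $M$ have the same absolute value. If the node of $a$ or of $b$ had a neighbor other than $M$, a point $z$ in that neighbor would satisfy $D(z,a)=D(z,b)\ne0$. By \eqref{signs}, one of $\Gamma,\Delta$ would put $z,a,b$ in one cluster, which is impossible. The contracted tree is therefore a star with center $M$. Let $A$ be the union of its positive leaves and $B$ the union of its negative leaves. By \eqref{signs}, $A\cup M$ and $M\cup B$ are clusters as claimed, and $y$ is a positive multiple of $y^{\Gamma\Delta}$.

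To see that $A,M,B$ depend only on $(\Gamma,\Delta)$, let $N\in\Gamma$ and $N'\in\Delta$ be any clusters that intersect and cover $S$. If $N\ne A\cup M$, then $N'\supseteq A\cup M$, although $\Delta$ separates $A$ from $M$. So $N=A\cup M$, and similarly $N'=M\cup B$. This proves (a).

In both cases of (b), we have shown that the dual of the polyhedral cone $K_\Gamma-K_\Delta$ is the ray through $y=y^{\Gamma\Delta}$. Hence $K_\Gamma-K_\Delta=\{\xi:y\cdot\xi\ge0\}$. Suppose that $w'=w+\delta\in C_\Delta$ and $y\cdot\delta>0$. Choose $\xi_0\in\Int K_\Gamma$ with $\|\xi_0\|\le\|\delta\|$ and $y\cdot(\delta-\xi_0)\ge0$. By Carath\'eodory's theorem, $\delta-\xi_0$ is a non-negative combination of linearly independent generators of $K_\Gamma$ and $-K_\Delta$. There are finitely many generators, so
\[
\delta-\xi_0=\xi-\xi',\qquad \xi\in K_\Gamma,\quad \xi'\in K_\Delta,\quad \|\xi\|\le L\|\delta\|,
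\]
with $L$ independent of $\delta$. For small $\delta$, the point $w+\xi_0+\xi=w'+\xi'$ is positive, and so lies in $\Int C_\Gamma$ and in $C_\Delta$. This contradicts Lemma \ref{regions}(c). The other implication is symmetric.
\end{proof}

\begin{lemma}\label{twocuts}
If $\Gamma,\Delta\ne\top$ meet at $(T,w)$ and $w\notin C_\top(T)$, then both are fundamental cuts of $T$.
\end{lemma}
\begin{proof}
Take $A,M,B$ from Lemma \ref{wall}. Pairs within $M$ are inner for both partitionings, and pairs in $A\times B$ are outer for both.
\begin{enumerate}
\item \textit{Whenever two partitionings other than $\top$ meet, the tree has only one $M$--$B$ edge and only one $M$--$A$ edge.} This step does not use $w\notin C_\top$. Suppose there are two $M$--$B$ edges $f,g$, with $w_g\le w_f$. We may raise the edges within $M$ until they are heavier than $g$, and then slide $g$ along them. By Lemmas \ref{regions}(b) and \ref{slide}, the two partitionings still meet. So we may assume that $f$ and $g$ have the same end in $M$.

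Let $e$ be an $M$--$A$ edge. The path from its end in $A$ to the end of $g$ in $B$ consists of $e$, $g$ and edges within $M$. Thus $-(\one_e+\one_g)\in K_\Gamma\cap K_\Delta$, and the partitionings meet at $w^t=w-t(\one_e+\one_g)$ for all small $t\ge0$. Slide $g$ along $f$ to get a tree $T'$. The side being left contains points of both $A$ and $B$, so the slide is blocked for neither partitioning. They therefore meet at $(T',w^t)$ for all small $t\ge0$. In $T'$ the edge $g$ lies within $B$, so $y^{\Gamma\Delta}\cdot(w^t-w)=-t$. This contradicts Lemma \ref{wall}(b). The claim for $A$ is symmetric.

\item By step 1 and symmetry, it remains to show that $B$ is a cluster of $\Gamma$. Suppose it is not. Since $B$ spans a subtree, that subtree has an edge $g$ that is outer for $\Gamma$. Choose $t_0\in[0,w_g)$ so that $g$ is a lightest edge under $w-t_0\one_g$. For $0\le t\le t_0$, the vector $w-t\one_g$ lies in $C_\Gamma$ and outside $C_\top$. Let $z=w-t\one_g$ for the largest $t\in[0,t_0]$ such that this vector lies in $C_\Delta$.

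\item Suppose $t=t_0$. Slide the end of $g$ nearer to $M$ along the tree path to $M$, until it arrives in $M$. Each slide is along an edge that is inner for $\Delta$, and leaves a side containing both original ends of $g$. So no slide is blocked for either partitioning, and they meet in a tree with two $M$--$B$ edges. This contradicts step 1. Hence $t<t_0$.

\item \textit{Some $\Theta$ meets $\Delta$ at $(T,z)$ and has $y^{\Delta\Theta}_g>0$.} Note that no partitioning meeting $\Delta$ there is $\top$. If the claim fails, fix $\xi\in\Int K_\Delta$. Then $y^{\Delta\Theta}\cdot(\eta\xi-\tau\one_g)>0$ for all $\eta,\tau>0$ and every $\Theta$ that meets $\Delta$ at $(T,z)$. For small $\eta$ and $\tau$, Lemma \ref{wall}(b) and the closedness of the regions show that $z+\eta\xi-\tau\one_g$ lies in no $C_\Theta$ with $\Theta\ne\Delta$. So it lies in $C_\Delta$. Letting $\eta\to0$ contradicts the maximality of $t$.

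\item Let $A',M',B'$ be the sets belonging to $(\Delta,\Theta)$. By steps 1 and 4, $g$ is the only $M'$--$A'$ edge, so $A'$ is a side of $g$. The cluster $A'\cup M'$ of $\Delta$ contains the ends of $g$, so it equals $M\cup B$. Thus $A'$ is disjoint from $A$. The other side of $g$, call it $N$, therefore contains the subtree on $A\cup M$, as well as one end of $g$. It is the cluster $M'\cup B'$ of $\Theta$. In particular $\Theta\ne\Gamma$.

\item Now $\Gamma$ and $\Theta$ meet at $(T,z)$. By Lemma \ref{wall}(a), there are clusters $N_1\in\Gamma$ and $N_2\in\Theta$ that intersect, cover $S$ and span subtrees. Whether or not $N_1=A\cup M$, the cluster $N_2$ intersects $A\cup M$, so $N_2=N$. Then $N_1$ contains $A'$ and intersects $N$. Being connected, it contains both ends of $g$. But $g$ is outer for $\Gamma$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}\label{fundamental}
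If $F$ is not degenerate, then every partitioning that occurs on a tree $T$ is $\top$ or a fundamental cut of $T$. In particular, this holds for $F(s)$ whenever $s\in\Sim_T$.
\end{lemma}
\begin{proof}
Fix $\Gamma\ne\top$, and call a tree \emph{foreign} if $\Gamma$ is not one of its fundamental cuts. We assume that $\Gamma$ occurs on a foreign tree and show that $F$ is degenerate.
\begin{enumerate}
\item \textit{If $\Gamma$ occurs on a foreign tree $T$, then $C_\Gamma(T)\supseteq\W_T\setminus C_\top(T)$.} The set $\W_T\setminus C_\top$ is closed under decreasing weights within $\W_T$, so it is connected. It contains the non-empty set $\Int C_\Gamma$. Within it, $C_\Gamma$ is disjoint from all the other closed regions by Lemma \ref{twocuts}. This proves the inclusion.

By Lemma \ref{regions}(c), nothing but $\Gamma$ and $\top$ can then occur on $T$. Also $C_\Gamma(T)$ contains vectors with any prescribed order of weights. By Lemma \ref{slide}, $\Gamma$ occurs on every tree obtained from $T$ by an unblocked slide.

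\item Root a tree at a point $r$, and repeatedly re-attach a point to its grandparent. These slides turn the tree into the star with center $r$. They keep points from different components of $T-r$ in different components. Since the reverse of a slide is a slide, any two trees are joined by a sequence of slides.

\item \textit{If $\Gamma$ has at least three clusters, it occurs on every tree.} All trees are foreign, so it suffices to replace a blocked slide of $g=xu$ along $f=uv$ by unblocked slides. The side of $f$ containing $u$ is a cluster, so the other side contains an outer edge $h=pz$. Let $p$ be its end nearer to $v$. Slide this end along the path from $p$ to $u$, then slide $g$ along $f$, and then slide $h$ back. In the first phase each side being left contains the outer pair $pz$. In the other two phases it contains the outer pair $uz$.

\item \textit{If $\Gamma=\{P,Q\}$, it occurs on every foreign tree.} No slide from a foreign tree is blocked, so it suffices to join any two foreign trees by slides through foreign trees. Say that $r$ \emph{splits} a tree if $r$ lies on the path between two points of the cluster not containing $r$. A tree is foreign exactly when some point splits it. By step 2, all trees split by $r$ are joined to one star through trees split by $r$.

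Finally, if $r\ne r'$ each split some tree, then one tree is split by both. For $r,r'\in P$, take a tree containing a path $q,r,r',q'$ with $q,q'\in Q$. For $r\in P$ and $r'\in Q$, take one containing a path $q,r,r',p$ with $q\in Q$ and $p\in P$. These points exist because the cluster opposite a splitting point has at least two elements. The remaining cases are symmetric.

\item If $\Gamma=\bot$, steps 1 and 3 show that $F$ returns only $\bot$ and $\top$, and we are done. Otherwise let $T$ be a path through all of $S$ whose two ends form an inner pair. It is foreign, so $\Gamma$ occurs on it, and $K_\Gamma(T)$ contains the all-ones vector. Hence $\Int C_\Gamma(T)$ contains vectors whose entries are all arbitrarily large, and so $C_\top(T)$ is empty. If $F(s)=\top$ for some $s$, then a large multiple of any point of $\Sim_T$ would dominate $s$ and have output $\top$ as well. Thus $F$ never returns $\top$, and $C_\Gamma=\W_T$ for every foreign tree $T$.

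\item Let $T$ be a tree that is not foreign, say $\Gamma=\Gamma_f$. Sliding an adjacent edge $g$ along $f$ gives a foreign tree. Applying Lemma \ref{slide} to the reverse slide shows that $C_\Gamma(T)$ contains every $w\in\W_T$ with $w_g\le w_f$. Since $w_f$ may be lowered, $C_\Gamma(T)=\W_T$. So only $\Gamma$ occurs on any tree, and $F$ is constant.\qedhere
\end{enumerate}
\end{proof}

The last lemma combines the information from all the trees.

\begin{lemma}\label{monotone}
If $F$ is not degenerate, then $c_{s'-s}(F(s'))\le c_{s'-s}(F(s))$ for all $s,s'\in\Sim$.
\end{lemma}
\begin{proof}
By Lemma \ref{fundamental}, every value of $F$ has at most two clusters. Moreover, whenever $\Gamma$ and $\Delta$ meet in a tree $T$, Lemma \ref{wall}(b) applies, and
\begin{equation}\label{normal}
y^{\Gamma\Delta}\cdot\pi_T(d)=c_d(\Delta)-c_d(\Gamma)\quad\text{for all }d.
\end{equation}
Choose a compact box $J\subseteq\Sim$ with $s,s'$ in its interior. The function $w\mapsto y^{\Gamma\Delta}\cdot w$ is locally constant on $C_\Gamma\cap C_\Delta$, so it takes finitely many values on the compact set $C_\Gamma\cap C_\Delta\cap\pi_T(J)$. There is therefore a finite family of hyperplanes, including all those on which two cuts have equal value, such that each point of $J$ off these hyperplanes lies in only one $R_\Gamma$. It follows that $F$ is constant on each of the chambers into which they divide $\Int J$.

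Approximate $s$ and $s'$ by points of $G_{F(s)}$ and $G_{F(s')}$. By continuity we may thus assume that both lie in chambers, and that the segment between them crosses the hyperplanes one at a time. Put $d=s'-s$. It suffices to prove $c_d(\Delta)\le c_d(\Gamma)$ at each crossing point $s_0$ where the output changes from $\Gamma$ to $\Delta$.

If $s_0$ is generic, it lies in some $\Sim_T$, and $\Gamma,\Delta$ meet at $(T,\pi_T(s_0))$. For small $\tau>0$ we have $\pi_T(s_0+\tau d)\in C_\Delta$. The inequality follows from Lemma \ref{wall}(b) and \eqref{normal}.

Otherwise, the hyperplane being crossed is one on which two distinct cuts $Y,Y'$ have equal value. Label them so that $Y$ is the cheaper before the crossing. Then $c_d(Y')<c_d(Y)$. The hyperplane divides a small ball about $s_0$ into two open halves, on which $F$ equals $\Gamma$ and $\Delta$. Let $uv$ be inner for $Y$ and outer for $Y'$. Lowering this one similarity takes some point of the first half into the second, and raising it goes back. By Consistency, $uv$ is inner for $\Gamma$ and outer for $\Delta$. The symmetric statement holds for pairs that are outer for $Y$ and inner for $Y'$.

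So $\Gamma$ agrees with $Y$, and $\Delta$ with $Y'$, on all pairs where $Y$ and $Y'$ disagree. These pairs form a complete bipartite graph on $S$, one of whose parts is the symmetric difference of a cluster of $Y$ and a cluster of $Y'$. A partitioning with at most two clusters is determined by its outer edges in a connected spanning graph. Hence $\Gamma=Y$ and $\Delta=Y'$, and the inequality follows.
\end{proof}

We use the theorem of \citet{saksyu} in the following form. \textit{Let $\mathcal A$ be a finite set, $\mathcal V\subseteq\mathbb R^{\mathcal A}$ a convex set, and $\psi:\mathcal V\to\mathcal A$. Suppose that $v'(b)-v(b)\ge v'(a)-v(a)$ whenever $\psi(v)=a$ and $\psi(v')=b$. Then there are real numbers $p(a)$, for $a\in\psi(\mathcal V)$, such that $\psi(v)$ maximizes $v(a)-p(a)$ over $a\in\psi(\mathcal V)$ for every $v\in\mathcal V$.}

\begin{theorem}\label{main}
Every Consistent, MCT-Coherent partitioning function is degenerate or is a Proper Cut function. Conversely, every proper penalty, with ties broken by a fixed order, defines a Consistent, MCT-Coherent function.
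\end{theorem}
\begin{proof}
The converse is Theorem \ref{exist}. Let $F$ be Consistent, MCT-Coherent and not degenerate.
\begin{enumerate}
\item By Lemma \ref{fundamental}, $F$ takes values in the set $\mathcal A$ consisting of the cuts and $\top$.

\item The map $s\mapsto(-c_s(\Gamma))_{\Gamma\in\mathcal A}$ is linear and injective, so it identifies $\Sim$ with a convex subset of $\mathbb R^{\mathcal A}$. Lemma \ref{monotone} is the hypothesis of Saks and Yu. Let $\beta$ be the resulting $p$ on the range of $F$, and $+\infty$ elsewhere. Then $F(s)$ minimizes $c_s+\beta$ for every $s$.

\item Suppose that $\beta$ is not proper. Then $S$ is a disjoint union of non-empty sets $X,U,V$ with $\beta(U)<\min\{\beta(X),\beta(V)\}$. The cut $U$ has finite penalty, so it is returned on some input. Its value there is positive, so $\beta(U)<\beta(\top)$ too.

\item Take a tree $T$ in which $X,U,V$ span subtrees, with one edge from $X$ to $U$ and one from $U$ to $V$. Put $\varepsilon$ on these two edges, $L$ on the other tree edges, and $0$ on the remaining pairs. The cut $U$ has value $2\varepsilon$, and every cut other than $X,U,V$ has value at least $L$. For small $\varepsilon$ and large $L$, the cut $U$ is the only minimizer of value plus penalty. This remains true at nearby points $s\in\Sim_T$. But $U$ is not fundamental in $T$, contrary to Lemma \ref{fundamental}. Hence $\beta$ is proper.\qedhere
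\end{enumerate}
\end{proof}

The exception for trivial partitionings is needed. For example, returning $\top$ when $\max_{u\ne v}\lambda_s(u,v)>1$ and $\bot$ otherwise is Consistent and MCT-Coherent. When the number of clusters is fixed, degenerate simply means constant.

\begin{theorem}\label{unique}
Let $F$ be a Consistent, MCT-Coherent $k$-partitioning function.
\begin{enumerate}
\item[(a)] If $k\ge3$, then $F$ is constant. So for $3\le k\le n-1$, no $k$-clustering function is MCT-Coherent, and none is MCT-Consistent.
\item[(b)] If $k=2$ and $F$ is Scale-Invariant and not constant, then its range is a proper family, and $F$ always returns a cheapest cut of that family. In particular, Max-Sum is the only MCT-Coherent $2$-clustering function.
\item[(c)] If $k=2$ and $F$ is Flow-Coherent and not constant, then $F$ is Max-Sum.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) holds because a Proper Cut function never returns three clusters. For (b) and (c), take the penalty $\beta$ from the proof of Theorem \ref{main}. It is finite exactly on the range of $F$.

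(b) The range is a proper family because $\beta$ is proper. For every $\alpha>0$, the cut $F(s)=F(\alpha s)$ minimizes $c_s+\beta/\alpha$ over the range. Let $\alpha\to\infty$.

(c) We must show that $\beta$ is constant on cuts. Let $b$ be its least value, and suppose that some cut has larger penalty. Choose a tree $T$ in which that cut is fundamental, say equal to $\Gamma_g$. Consider all trees obtained by replacing $g$ with an edge between the same two sides, including $T$ itself, and identify their weight spaces. For each such tree $T'$, the images of the generic points of $\Sim_{T'}$ form an open dense subset of $\W_T$, invariant under scaling. Choose $w$ in all these subsets, with $w_g$ its smallest entry, and choose a generic $s\in\Sim_T$ with $\pi_T(s)=w$.

After scaling $s$ and $w$ down, we have $\beta(F(s))=b$. By Lemma \ref{fundamental}, $F(s)=\Gamma_f$ for some edge $f\ne g$. Move the end of $g$ nearer to $f$ to the far end of $f$, obtaining a tree $T'$. Choose a generic $s'\in\Sim_{T'}$ with image $w$. Since $g$ is lightest, the least weight on the path between any two points is unchanged, so $\lambda_{s'}=\lambda_s$. Thus $F(s')=F(s)$. But this cut has the two outer edges $f$ and $g$ in $T'$, contrary to Lemma \ref{fundamental}.
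\end{proof}

Since MCT-Consistency implies Flow-Coherence, part (c) contains the two-cluster case of the theorem of \citet{bzc}, with $2$-Richness weakened to having two different outputs. Part (a) shows that, for $3\le k\le n-1$, Max-Sum does not satisfy all the hypotheses of that theorem. This is so whether it is defined by exact optimization, by repeated minimum cuts, or by deleting tree edges.

We finish with submodular objectives. Let $\mathcal D$ be any set of Q-objectives containing $c_s$ for every $s\in\Sim$. By Section \ref{subdef}, the MDL objectives form such a set. Fix a rule that selects an MCT for each $\varphi\in\mathcal D$. We call a partitioning function on $\mathcal D$ \emph{tree-determined} if its output depends only on the selected tree and its weights.

\begin{theorem}\label{sub}
For any selection rule, a Consistent, tree-determined function $F$ on $\mathcal D$ is degenerate, or there is a proper $\beta$ such that $F(\varphi)$ minimizes $\varphi+\beta$ for every $\varphi\in\mathcal D$. In particular, if $F$ always returns $k\ge3$ clusters, it is constant. If $F$ is Scale-Invariant and $2$-Rich, it always returns a cut minimizing $\varphi$, which for MDL is a cut of minimum description length.

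Conversely, for a suitable selection rule and a suitable fixed order for breaking ties, every proper penalty defines a Consistent, tree-determined function on $\mathcal D$.
\end{theorem}
\begin{proof}
\leavevmode
\begin{enumerate}
\item The function $F_0(s)=F(c_s)$ is Consistent and MCT-Coherent. Let $\varphi$ have selected tree $T$ and weights $w$. Choose $s\in\Sim_T$ with $\pi_T(s)=w$. Its only MCT is $T$, so $F(\varphi)=F_0(s)$. Hence $F$ and $F_0$ have the same range, and one is degenerate exactly when the other is.

\item Suppose they are not degenerate, and take $\beta$ from Theorem \ref{main}. By Lemma \ref{fundamental}, $F_0(s)$ is $\top$ or a fundamental cut of $T$. On these candidates $\varphi=c_s$, so $F(\varphi)$ minimizes $\varphi+\beta$ among them. By Lemma \ref{properlem} and \eqref{gh} for $\varphi$, no other cut does better.

\item If $F$ is Scale-Invariant and $2$-Rich, so is $F_0$. By Theorem \ref{unique}(b), $F_0(s)$ is the fundamental cut of a lightest edge of $T$. This cut minimizes $\varphi$ by \eqref{gh}.

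\item For the converse, fix a generic $s^*\in\Sim$. For all small $\varepsilon>0$, the Q-objective $\varphi+\varepsilon c_{s^*}$ orders the cuts strictly, first by $\varphi$ and then by $c_{s^*}$. Select an MCT $T$ of this objective. It is also an MCT of $\varphi$. Let $F(\varphi)$ minimize $\varphi+\beta$, with ties going to the smaller value of $c_{s^*}$. Consistency follows as in Theorem \ref{exist}.

If the winner $\Gamma$ were a non-fundamental cut, Lemma \ref{properlem} would give an outer edge $e$ with $\beta(\Gamma_e)\le\beta(\Gamma)$. The cut $\Gamma_e$ precedes $\Gamma$ in the order above, so it would beat $\Gamma$. Thus the winner is $\top$ or a fundamental cut, and it can be found from $T$ and its weights.\qedhere
\end{enumerate}
\end{proof}

\section{Conclusions \& Future directions}

Once an algorithm depends only on the weighted Minimum Cut Tree, Consistency alone determines its form. Apart from the degenerate cases, it deletes at most one edge, chosen by weight plus a proper penalty. The remaining axioms act on the penalty: Scale-Invariance reduces it to a family of admissible cuts, and $2$-Richness admits every cut. This accounts for the examples in Table \ref{cat} and characterizes both Max-Sum and two-cluster MDL. It also shows that a non-constant Consistent algorithm for a fixed number $k\ge3$ of clusters must use information that the tree discards.

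Two questions remain. Exact minimum $k$-cut, with a fixed order for ties, is Consistent for every $k$, so one may ask which summaries of the input, richer than the Minimum Cut Tree, support a $k$-clustering function. Also, Theorem \ref{sub} needs a domain containing all graph cut functions. We do not know whether MDL has a similar characterization within a narrower model, such as one Gaussian variable per point.

\end{document}
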